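# Purely Epistemic Planning with a Fixed Goal: A Trichotomy for Succinctness and Plan Existence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that can only sense may have to learn some facts while remaining ignorant of others. Lang and Zanuttini showed that plan existence is PSPACE-complete in this setting, and coNP-complete when the goal never demands ignorance. We determine how far the easy case extends by classifying all fixed goals. For a first class of goals, doing nothing or doing everything is a valid plan whenever one exists. For a second class, if each action has at most two feedbacks, every solvable problem has a knowledge-based program of linear size, but a single action with three feedbacks makes plan existence PSPACE-complete. For all other goals, it is PSPACE-complete with two feedbacks per action. Hardness holds even when the initial states are listed explicitly, a restriction under which the easy cases are in P. Unless PSPACE ⊆ P/poly, the hard cases include solvable problems without knowledge-based programs of polynomial size.

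## 1. INTRODUCTION

A knowledge-based program (KBP) [5] selects actions by testing what the agent knows. Lang and Zanuttini [6] study such programs as plans, and single out *purely epistemic* planning, where the world never changes and the agent only decides what to observe. Their goals may require ignorance, for instance because the agent's observations are public.

They prove two results on unbounded plan existence in this setting. For positive goals, information is never harmful, so the agent may as well take every action, and the problem is coNP-complete. For arbitrary goals it is PSPACE-complete. The latter reduction writes the matrix of a quantified Boolean formula (QBF) into the goal, together with constraints on the order of actions. It therefore says nothing about a simple requirement such as "find out whether $p$ without learning $q$". We ask which goals behave like positive ones, and which already carry the full hardness.

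Later work on KBPs [11] treats expressivity, succinctness, execution and verification. Planning without factual change has been studied in dynamic epistemic logic [2, 3], for sequential plans and goals given in the input. Cooper *et al.* [4] show that negative goals make gossip problems NP-complete, and O'Kane [8] studies a robot that must track a target without locating it too precisely. Loff and Milovanov [7] prove PSPACE-hardness for another adaptive sensing problem, that of computing the decision tree depth of a circuit. To our knowledge, fixed goals have not been classified in any of these works. Our approach is in the spirit of Schaefer's classification of satisfiability problems [9].

Section 3 divides goals into *conflict-free*, *weak* and *strong* ones, by a finite combinatorial condition. Section 4 concerns the size of plans and Section 5 their existence. We obtain the following.

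(a) For conflict-free goals, sequential plans suffice, and existence is decided with a constant number of NP queries.

(b) For weak goals and actions with at most two feedbacks, the same complexity bound holds. Moreover, a KBP of linear size suffices, and it can consider the actions in any prescribed order. Standard policies need superpolynomial size unless NP ⊆ P/poly.

(c) For weak goals with one three-feedback action, and for strong goals with two feedbacks per action, existence is PSPACE-complete even for explicitly listed states. KBPs then need superpolynomial size unless PSPACE ⊆ P/poly.

For example, with yes/no questions, coming to know exactly one of two facts falls under (b), while coming to know exactly one of three falls under (c).

## 2. PRELIMINARIES

We use the model of [6] without ontic actions. A *state* is a valuation of a finite set of variables, and a *knowledge state* is a nonempty set $M$ of states. For a propositional formula $\varphi$, we have $M\models\mathbf K\varphi$ if all states of $M$ satisfy $\varphi$. An *epistemic formula* is a Boolean combination of such atoms. It is *positive* if it combines them with $\wedge$ and $\vee$ only.

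An *action* is a list of *feedbacks* $(\mathbf K\psi_0,\dots,\mathbf K\psi_k)$ such that $\psi_0\vee\dots\vee\psi_k$ is a tautology. We identify a feedback with the set of states satisfying it. When the action is executed in $M$, an adversary, called *nature*, chooses a feedback $\psi_i$ that meets $M$, and the *successor* is $M\cap\psi_i$. An action is *binary* if it has at most two feedbacks, and *deterministic* if its feedbacks are disjoint. The action $\mathrm{test}(\psi)$ has the feedbacks $\psi$ ("yes") and $\neg\psi$ ("no").

KBPs are built from actions and the empty program by sequencing, **if** and **while**. Their conditions are epistemic formulas over the variables of the problem. The size $|\pi|$ counts the action occurrences and the symbols in conditions. A *standard policy* is a KBP in which each condition is a feedback of the last action executed.

A *problem* $P=(I,A_E,G)$ consists of an initial knowledge state $I$, given by a formula, a set $A_E$ of actions, and an epistemic goal $G$. It is *binary* or *deterministic* if all its actions are, and *explicit* if $I$ is given as a list of states. A KBP is *valid* if all its executions from $I$ terminate in knowledge states satisfying $G$. The problem is *solvable* if it has a valid KBP.

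Every knowledge state can be identified by an epistemic formula, so we may describe plans informally when their size does not matter. Solvability is then an inductive notion: $M$ is solvable if $M\models G$, or if some action has only solvable successors from $M$. Call an action *idle* in $M$ if one of its feedbacks contains $M$. Such an action has $M$ itself as a successor, so it is never needed. In particular, no action needs to be executed twice.

## 3. GOALS AND CONFLICTS

Fix an epistemic formula $\Gamma$ over variables $p_1,\dots,p_r$. A *$\Gamma$-problem* is a problem with goal $\Gamma$ and any number of further variables. This covers the goals obtained by substituting formulas $\varphi_i$ for the $p_i$, since we can add $p_i\leftrightarrow\varphi_i$ to the description of $I$.

The *colour* of a state is its restriction to $p_1,\dots,p_r$. A nonempty set of states, or of colours, is *good* if it satisfies $\Gamma$, and *bad* otherwise. Whether a set of states is good depends only on its set of colours.

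DEFINITION 1 (CONFLICT). *A* conflict *of $\Gamma$ is a triple $(A,B,C)$ of nonempty sets of colours such that*

$$C\subseteq A,\qquad A \text{ and } B \text{ are good},\qquad C \text{ and } A\cup B \text{ are bad}.$$

*It is* strong *if $B\cup C$ is also bad. The goal $\Gamma$ is* conflict-free *if it has no conflict,* strong *if it has a strong conflict, and* weak *otherwise.*

Intuitively, the agent must tell $A$ from $B$, but must not narrow $A$ down to $C$.

EXAMPLE 1. Positive goals are conflict-free, since their good sets are closed under nonempty subsets. So is $\mathbf Kp\wedge\neg\mathbf Kq$, whose good sets are closed under union. The goal $(\mathbf Kp\vee\mathbf K\neg p)\wedge\neg\mathbf Kq$ is strong: take $A=\{pq,p\bar q\}$, $B=\{\bar p\bar q\}$ and $C=\{pq\}$.

Now let $\Gamma$ say that at least $k$ and at most $l$ of $\mathbf Kp_1,\dots,\mathbf Kp_r$ hold, where $1\le k\le l<r$. View a colour as its set of true variables.

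If $l\le r-2$, choose colours $u\subseteq w$ and $v\not\subseteq w$ with $|u|=|v|=k$ and $|w|=l+1$. Then $(\{u,w\},\{v\},\{w\})$ is a strong conflict.

If $l=r-1$, let $w$ be the set of all variables and let $u\ne v$ have size $k$. The same triple is a conflict. The only possible bad subset of a good set is $\{w\}$, and adding $w$ to a good set keeps it good. Hence $\Gamma$ is weak.

Given a conflict, we build problems out of *blocks*. A block with *label* $L\in\{A,B,C\}$ has one state for each colour in $L$. Its states agree on the other variables, which identify the block. Our feedbacks will never split a block, so the colours of a knowledge state are the union of the labels of its blocks.

EXAMPLE 2. Take blocks $a,a'$ labelled $A$, a block $b$ labelled $B$, and a block $c$ labelled $C$. Let $t_1,t_2,t_3$ test membership in $\{c,a\}$, $\{c,a'\}$ and $\{c,b\}$, respectively.

With actions $t_1,t_2$, the agent succeeds by executing $t_1$, and then $t_2$ if the answer is "no". No sequential plan is valid. Indeed, $I$ is bad, $t_1$ alone may leave $\{a',b\}$, $t_2$ alone may leave $\{a,b\}$, and both together may leave $\{c\}$.

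With actions $t_1,t_3$ the problem is solvable in the same way. If the conflict is strong, however, no valid plan respects the order $t_3<t_1$. Starting with $t_3$ may leave $\{c,b\}$, after which nature keeps $c$ and wins. Starting with $t_1$ may leave $\{a',b\}$, and only $t_3$ splits this set.

A *cell* is a nonempty intersection of $I$ with one feedback of each action. The cells cover $I$. Call a problem *covered* if every cell is contained in a good subset of $I$.

Suppose that the problem is covered and $I$ is bad. Then the maximal good subsets $M_1,\dots,M_t$ of $I$ cover $I$, and $t\ge2$. We call $H=M_1\cap\dots\cap M_t$ the *core*.

PROPOSITION 1. *(i) Every solvable $\Gamma$-problem is covered. (ii) Suppose that a $\Gamma$-problem is covered, that $I$ is bad, and that some $M_i$ has a bad subset $Y$. Then $\Gamma$ has a conflict. If $Y\not\subseteq H$, it has a strong conflict.*

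PROOF. (i) Let nature always return the feedbacks that define a given cell. A valid plan then ends in a good set containing that cell.

(ii) Take $j\neq i$. By maximality, $M_i\cup M_j$ is bad, so the colour sets of $M_i,M_j,Y$ form a conflict. If $Y\not\subseteq H$, we can choose $j$ with $Y\not\subseteq M_j$. Then $M_j\cup Y$ is also bad by maximality. □

## 4. SUCCINCTNESS

We begin with the cases where short plans always exist.

PROPOSITION 2. *Let $\Gamma$ be conflict-free. For every covered $\Gamma$-problem, either the empty plan or the sequence of all actions is valid.*

PROOF. If $I$ is good, the empty plan is valid. Otherwise every cell is good by Proposition 1(ii), and the sequence of all actions always ends in a cell. □

For weak goals the agent must sometimes refrain from an action. If the actions are binary, it can make this decision without looking ahead.

PROPOSITION 3. *Let $\Gamma$ have no strong conflict, let $P$ be a covered binary $\Gamma$-problem, and order its actions arbitrarily. Then $P$ has a valid while-free KBP of size $O(|P|)$, with atomic conditions, which executes actions only in this order.*

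PROOF. We may assume that $I$ is bad. By maximality, membership of a state of $I$ in $M_i$ depends only on its colour. Hence the core $H$ is defined within $I$ by a formula $\gamma$ over $p_1,\dots,p_r$, of constant size.

Actions with one feedback can be ignored. For each remaining action $\alpha=(\mathbf K\psi_0,\mathbf K\psi_1)$, in the given order, execute

$$\textbf{if } \neg\mathbf K(\gamma\vee\psi_0)\wedge\neg\mathbf K(\gamma\vee\psi_1)\ \textbf{ then } \alpha\ \textbf{ endif}.$$

This can be written as two nested atomic tests, and the total size is linear.

We claim that the current knowledge state $M$ always has a state outside $H$. This holds initially, since $H\subseteq M_1\ne I$. When $\alpha$ is executed, $M\setminus H$ has a state violating $\psi_0$, which therefore satisfies $\psi_1$. Symmetrically, it has a state satisfying $\psi_0$. So both successors have a state outside $H$.

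After the instruction for $\alpha$, the set $M\setminus H$ lies in one feedback of $\alpha$, whether or not $\alpha$ was executed. This remains true as $M$ shrinks. At the end, $M\setminus H$ thus lies in a cell, and hence in some $M_i$. Since $H\subseteq M_i$, we have $M\subseteq M_i$ and $M\not\subseteq H$. By Proposition 1(ii), $M$ is good. □

By Example 2, neither proposition extends to any other goal. Sequential plans suffice for all solvable $\Gamma$-problems *if and only if* $\Gamma$ is conflict-free. Every order of actions suffices for all solvable binary $\Gamma$-problems *if and only if* $\Gamma$ is not strong.

We next show that, for every weak goal, branching on knowledge cannot be replaced by branching on feedbacks at polynomial cost, unless NP ⊆ P/poly. The method of using a short plan as advice for a hard problem comes from [1] and [6, Proposition 1].

PROPOSITION 4. *Let $\Gamma$ be weak. There are binary deterministic $\Gamma$-problems $P_n$, of size polynomial in $n$, which have valid while-free KBPs of polynomial size with one atomic condition. Unless NP ⊆ P/poly, they have no valid standard policies of polynomial size, even with loops.*

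PROOF. Fix a conflict $(A,B,C)$. Since $\Gamma$ is weak, $B\cup C$ is good. Let $L$ be an NP-complete language. Choose formulas $V_n$ of polynomial size such that $x\in\{0,1\}^n$ is in $L$ if and only if $\exists w\,V_n(x,w)$.

The problem $P_n$ has one block for each valuation of $x_1,\dots,x_{n+1},w$. If $x_1\oplus\dots\oplus x_{n+1}=0$, its label is $A$. Otherwise its label is $B$ if $V_n(x,w)$ holds, and $C$ if not. This initial knowledge state has a formula of polynomial size. The actions are $\mathrm{test}(x_1),\dots,\mathrm{test}(x_{n+1})$.

Consider the KBP that tests $x_1,\dots,x_n$, and then tests $x_{n+1}$ unless $\mathbf K\neg V_n$ holds. If $x\notin L$, it ends with colours $A\cup C=A$. If $x\in L$, it ends with colours $A$, $B$ or $B\cup C$. So it is valid.

Now take any valid plan and any $x$. Choose $x_{n+1}$ to make the parity odd, and answer all tests accordingly. If $x\in L$, the plan must test all $n+1$ variables, since otherwise its final colours are $A\cup B$. If $x\notin L$, it must not test them all, since its final colours would be $C$.

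In a standard policy, the next action occurrence is determined by the previous one and these fixed answers. A terminating execution therefore visits each occurrence at most once, and can be simulated in polynomial time. Policies of polynomial size would thus put $L$ in P/poly. □

The remaining lower bounds hold for problems just outside the scope of Propositions 2 and 3.

DEFINITION 2 (CRITICAL PROBLEM). *If $\Gamma$ is strong, a $\Gamma$-problem is* critical *if it is binary. If $\Gamma$ is weak, a $\Gamma$-problem is* critical *if all its actions are binary, except for one deterministic action with three feedbacks.*

PROPOSITION 5. *Let $\Gamma$ have a conflict. Unless PSPACE ⊆ P/poly, there are solvable explicit critical $\Gamma$-problems $P_n$, of size polynomial in $n$, which have no valid KBPs of polynomial size, even with loops.*

PROOF. Let $L$ be PSPACE-complete, and write $L(x)$ for its characteristic function. The standard reduction to QBF [10] gives a prenex CNF formula of polynomial size, with free variables $b_1,\dots,b_n,a_{n+1}$, which is true exactly when $a_{n+1}=L(b_1\dots b_n)$. Prefix it with $\exists a_1\forall b_1\cdots\exists a_n\forall b_n\exists a_{n+1}$, where $a_1,\dots,a_n$ are dummy variables, and add further dummies to make the quantifiers alternate.

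The resulting QBF is true. Let $P_n$ be the solvable problem associated with it by Proposition 10 in the Appendix, and let $\pi_n$ be a valid KBP for $P_n$.

Given $x$, let $\sigma$ be a strategy of the universal player which starts with $b_1\dots b_n=x$ and wins whenever $a_{n+1}\ne L(x)$. By Proposition 10(ii), the run of $\pi_n$ against $\sigma$ reaches a first action $\mathrm{set}(n+1,\epsilon)$, and $\epsilon=L(x)$. Every earlier feedback is either "no" or a bit of $x$. So this part of the run can be simulated without knowing the rest of $\sigma$.

The knowledge states are explicit and shrink fewer than $|I|$ times. No pair of a control point and a knowledge state occurs twice, since otherwise nature could force an infinite execution. Hence the simulation takes time polynomial in $n+|\pi_n|$. If $|\pi_n|$ is polynomial, then $L\in$ P/poly. □

The assumption in Proposition 5 cannot be removed without proving a superpolynomial formula lower bound for PSPACE.

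PROPOSITION 6. *If every language in PSPACE has Boolean formulas of polynomial size, then every solvable purely epistemic problem has a valid while-free KBP of polynomial size.*

PROOF. A reachable knowledge state $M$ is the intersection of $I$ with all feedbacks that contain $M$. It is therefore determined by the vector $v$ of truth values of the feedback atoms $\mathbf K\psi$.

Consider the predicate "$M$ does not satisfy the goal, and $\alpha$ is the first non-idle action all of whose successors are solvable". As a predicate of $(P,\alpha,v)$, it is in PSPACE by [6, Proposition 5]. Take a formula of polynomial size for it, fix $P$ and $\alpha$, and substitute the feedback atoms for $v$. This gives a condition $\Phi_\alpha$.

Concatenate the instructions **if** $\Phi_\alpha$ **then** $\alpha$ **endif** over all actions, and repeat this sequence $|A_E|$ times. Solvability is preserved. Each repetition executes a new action unless the goal holds, in which case nothing more is executed. Once all actions are idle, a solvable knowledge state satisfies the goal. □

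## 5. COMPLEXITY OF PLAN EXISTENCE

The same boundary governs the complexity of deciding solvability.

PROPOSITION 7. *Suppose that $\Gamma$ is conflict-free, or that $\Gamma$ is weak and only binary problems are allowed. Then plan existence for $\Gamma$-problems is decidable in polynomial time with $2^r+1$ NP queries. For explicit problems it is in P.*

PROOF. By Propositions 1–3, the problem is solvable if and only if it is covered. Compute the set $R$ of colours occurring in $I$, with one query per colour.

A subset of $I$ lies in a good subset of $I$ exactly when its colours lie in a good subset of $R$. Hence the problem fails to be covered if and only if there is a nonempty set $Y\subseteq I$ of at most $2^r$ states such that:

- every action has a feedback containing $Y$, and
- no good subset of $R$ contains all the colours of $Y$.

Indeed, an offending cell gives such a $Y$ by keeping one state of each colour, and every such $Y$ extends to an offending cell. One more NP query decides whether $Y$ exists. For explicit problems, we read off $R$ and enumerate the polynomially many candidates for $Y$. □

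PROPOSITION 8. *If $\Gamma$ has a conflict, plan existence for $\Gamma$-problems is PSPACE-complete. Hardness holds for explicit critical problems.*

PROOF. Membership follows from [6, Proposition 5]. For hardness, use the problem $P_\psi$ of Proposition 10. If the QBF $\psi$ is true, $P_\psi$ is solvable by part (i). If $\psi$ is false, applying part (ii) to a winning strategy of the universal player shows that no KBP is valid. □

The reduction uses overlapping feedbacks. These can be avoided if the states are described by a formula. If the states are also explicit, the complexity drops but the boundary stays in place.

PROPOSITION 9. *If $\Gamma$ has a conflict, plan existence is PSPACE-complete for deterministic critical $\Gamma$-problems, and NP-complete for those which are also explicit.*

PROOF. For the first claim, start from Proposition 8. Replace each binary action $\alpha=(\mathbf K\psi_0,\mathbf K\psi_1)$ by $\mathrm{test}(\psi_1\wedge(\neg\psi_0\vee h_\alpha))$, where $h_\alpha$ is a fresh unconstrained variable. Projecting away $h_\alpha$ turns the answers "yes" and "no" into $\psi_1$ and $\psi_0$. Executions without repeated actions therefore correspond in the two problems, and have the same colours. So solvability is preserved.

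In an explicit deterministic problem, a non-idle action partitions the knowledge state into at least two parts. A plan without idle actions is thus a tree with at most $|I|$ leaves, which gives membership in NP. Hardness follows by applying the last assertion of Proposition 10 to SAT. □

## 6. CONCLUSION

We have classified all fixed goals for purely epistemic planning. Positivity is stronger than what is needed for easy planning. With arbitrary actions, the relevant condition is the absence of a conflict. With binary actions, it is the absence of a strong conflict.

The table collects the results. BH denotes the Boolean hierarchy, that is, polynomial time with a constant number of NP queries.

| goal | actions | existence | explicit | explicit and deterministic | polynomial-size plans for all solvable problems |
|---|---|---|---|---|---|
| conflict-free | arbitrary | in BH | in P | in P | sequences |
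| weak | binary | in BH | in P | in P | KBPs, but not standard policies† |
| weak | binary, plus one with three feedbacks | PSPACE-c. | PSPACE-c. | NP-c. | not even KBPs‡ |
| strong | binary | PSPACE-c. | PSPACE-c. | NP-c. | not even KBPs‡ |

† Unless NP ⊆ P/poly. ‡ Unless PSPACE ⊆ P/poly.

We have not determined the exact level of BH for each goal in the first two rows. There also remains a gap between the circuits of Proposition 5 and the formulas of Proposition 6.

# APPENDIX

## A. THE REDUCTION FROM QBF

Fix a conflict $(A,B,C)$ of $\Gamma$, chosen to be strong if $\Gamma$ is strong. Let

$$\psi=\exists a_1\forall b_1\cdots\exists a_n\forall b_n\ (\chi_1\wedge\dots\wedge\chi_m),$$

where the $\chi_j$ are clauses and $n,m\geq1$. As in [6, Propositions 17 and 18], existential moves will be choices of actions and universal moves will be feedbacks. Since our goal is fixed, both the clauses and the order of moves must be enforced by the states and actions.

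*States.* We use three kinds of *items*. A *secret* is a block labelled $C$. A *cover* is a block labelled $A$. A *doubt* is a pair of blocks, labelled $A$ and $B$. The initial knowledge state consists of the following items, for $1\le i\le n$ and $1\le j\le m$:

- secrets $s_j$ and $c_i$;
- covers $e_i$, and a *literal cover* $[j,\ell]$ for each literal $\ell$ of $\chi_j$;
- doubts $d$, $y_i$, $y'_i$, $z_i^0$ and $z_i^1$.

Let $S=\{s_1,\dots,s_m\}$, and let $Z$ be the set of all $z_i^\epsilon$. Let $F(x,\epsilon)$ be the set of literal covers whose literal is falsified by $x=\epsilon$. Finally, let

$$T_j=\{s_j,e_1,\dots,e_n\}\cup\{[j,\ell]:\ell\in\chi_j\}.$$

*Actions.* For all $i,j$ and $\epsilon\in\{0,1\}$ we have the following actions.

- $\mathrm{set}(i,\epsilon)$ tests membership in $\{c_i,e_i,y_i,y'_i\}\cup F(a_i,\epsilon)$.
- $\mathrm{ask}(i)$ has two feedbacks. Feedback 0 contains everything except $z_i^1,e_1,\dots,e_i$. Feedback 1 contains everything except $z_i^0$.
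- $\mathrm{ack}(i,\epsilon)$ tests membership in $\{z_i^\epsilon\}\cup F(b_i,\epsilon)$.
- $\mathrm{check}(j)$ has the feedback "yes", equal to $T_j\cup Z$, and the feedback "no", equal to the complement of $T_j$.
- $\mathrm{isolate}(i)$ tests membership in $S\cup\{c_i,e_i,y'_i\}$.
- $\mathrm{release}$ tests membership in $S\cup\{y'_1,\dots,y'_n\}$.
- $\mathrm{sort}$ reveals the label of the block if $\Gamma$ is weak. If $\Gamma$ is strong, it only reveals whether the label is $A$.

The feedbacks of each action cover $I$. States outside $I$ are put into exactly one of them. This defines an explicit critical $\Gamma$-problem $P_\psi$ in polynomial time.

The four items $c_i,e_i,y_i,y'_i$ act as a lock. Separating the secret $c_i$ from the doubt $y_i$ removes every cover other than $e_i$, so the agent cannot afford to lose $e_i$ while they are both present. Asking for a universal value too early allows nature to remove $e_i$.

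*Runs.* A strategy $\sigma$ of the universal player gives each $b_i$ as a function of $a_1,\dots,a_i$. In an execution, $a_i$ becomes *defined* at the first action $\mathrm{set}(i,\epsilon)$, with value $\epsilon$. The *opening* of the execution lasts until all $a_i$ are defined.

During the opening, an action is *regular* if it is a set action, an ack action, or an action $\mathrm{ask}(i)$ with $a_1,\dots,a_i$ already defined. In the *run against $\sigma$*, nature answers "no" to set and ack actions, and answers a regular $\mathrm{ask}(i)$ with the value $b_i$ given by $\sigma$.

PROPOSITION 10.

*(i) If $\psi$ is true, then $P_\psi$ is solvable.*

*(ii) Let $\pi$ be valid for $P_\psi$, and let $\sigma$ be any strategy of the universal player. The run of $\pi$ against $\sigma$ completes the opening using only regular actions. The resulting values $a_i$, together with the values $b_i$ given by $\sigma$, satisfy every clause.*

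*For a formula without universal variables, the same holds when $Z$ and the ask and ack actions are omitted. The problem is then deterministic.*

PROOF. Until sort is executed, the knowledge state is a set of whole items. Such a set $M$ has three properties.

1. If $M$ has no secret, then sort achieves the goal, since it leaves the colours $A$ or $B$.
2. If $M$ has a secret, then $M$ is good if and only if it has a cover and no doubt. Indeed, its colours are $A\cup B$ if it has a doubt. Otherwise they are $A$ if it has a cover, and $C$ if not.
3. If sort is executed while $M$ has a secret, nature wins by keeping that secret forever. If $\Gamma$ is weak, the colours are $C$ from then on. If $\Gamma$ is strong, they are $C$ or $B\cup C$, and both are bad.

*Proof of (i).* For $i=1,\dots,n$, the agent chooses $a_i$ by a winning strategy for $\psi$ and executes $\mathrm{set}(i,a_i)$. It then executes $\mathrm{ask}(i)$, takes the feedback as $b_i$, and executes $\mathrm{ack}(i,b_i)$. It continues as long as the set and ack actions answer "no".

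If an ack action answers "yes", no secret remains, and property 1 applies.

If $\mathrm{set}(i,a_i)$ answers "yes", what remains is $\{c_i,e_i,y_i,y'_i\}$ and some literal covers. Here $e_i$ is present because no $\mathrm{ask}(k)$ with $k\ge i$ has been executed. The agent executes $\mathrm{isolate}(i)$. The answer "no" leaves no secret. The answer "yes" leaves $\{c_i,e_i,y'_i\}$, and the agent then executes release. This leaves either $\{y'_i\}$, which has no secret, or $\{c_i,e_i\}$, which is good. Whenever no secret remains, the agent finishes with sort.

If all $n$ rounds are completed, what remains is $S$, the doubt $d$, and the covers of the true literals. The agent executes $\mathrm{check}(1),\mathrm{check}(2),\dots$ until one answers "yes". A "yes" from $\mathrm{check}(j)$ leaves $s_j$ and the covers of the true literals of $\chi_j$. There is at least one such literal, so this set is good. If all answers are "no", only $d$ remains, and property 1 applies.

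*Proof of (ii).* We first show that three kinds of sets of items are unsolvable. Nature will always keep a secret, so by property 3 we may disregard sort.

(L1) *$M$ has a secret and no cover.* Nature keeps that secret. By property 2, the knowledge state is never good.

(L2) *$M$ contains $c_i$ and $y_i$, but not $e_i$.* Such a set is bad. Every action other than $\mathrm{isolate}(i)$ has a feedback containing both $c_i$ and $y_i$, which preserves (L2). The answer "yes" to $\mathrm{isolate}(i)$ leads to (L1).

(L3) *$M=S\cup\{c_i,e_i,y'_i\}$.* This set is bad, and its only cover is $e_i$. The following answers keep a secret and remove $e_i$, and so lead to (L1): "no" to $\mathrm{set}(i,\epsilon)$, "no" to any check, "yes" to release, and "yes" to $\mathrm{isolate}(k)$ for $k\ne i$. All other actions are idle in $M$.

Now consider the run against $\sigma$ during the opening, as long as it uses regular actions. The knowledge state contains $S$ and $d$, so it is bad and $\pi$ cannot stop. It contains all of $c_i,e_i,y_i,y'_i$ if $a_i$ is undefined, and none of them otherwise. A first irregular action would let nature win, as follows.

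- For sort, use property 3.
- For release, the answer "yes" gives (L1).
- For $\mathrm{isolate}(i)$, the answer "yes" gives (L1) if $a_i$ is defined, and (L3) otherwise.
- For $\mathrm{ask}(i)$ with some $a_k$ undefined, $k\le i$, feedback 0 gives (L2) with index $k$.
- For $\mathrm{check}(j)$, the answer "no" gives (L2) with the index of any undefined variable.

Since $\pi$ is valid, and in particular terminates, it completes the opening with regular actions. At that point $S$ and $d$ are present and all $e_i$ are gone. The strategy $\sigma$ now determines every $b_i$, whether or not it has been asked for.

Suppose that the resulting assignment falsifies $\chi_j$. Let nature go on answering each $\mathrm{ask}(i)$ with $b_i$, and answer every other action with the feedback containing $s_j$. Its answers during the opening were of this form too. By properties 2 and 3, $\pi$ never executes sort, and it ends with a cover and no doubt. It therefore executes neither release nor an isolate action, since these would remove all literal covers, and no $e_i$ is left.

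Among the other actions, with these answers, only $\mathrm{check}(j)$ removes $d$, and only $\mathrm{ack}(i,b_i)$ removes $z_i^{b_i}$. So the execution contains $\mathrm{check}(j)$ and every $\mathrm{ack}(i,b_i)$, as well as every $\mathrm{set}(i,a_i)$. The action $\mathrm{check}(j)$ removes the literal covers of all other clauses. The set and ack actions remove those of $\chi_j$, because all its literals are false. No cover remains, which is a contradiction.

Finally, if there are no universal variables, both arguments apply with all references to $Z$, ask and ack deleted. Each check action is then a test, so all actions are deterministic. □
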